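\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vf}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Convergence of Confined Stochastic Gradient Descents on Manifolds to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

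\begin{abstract}
Xu, Yang and Wu proved that the limit points of a confined stochastic gradient descent on a manifold are almost surely stationary. We show that only the expected cost needs a confinement, and we strengthen ``stationary'' to ``locally minimizing'' without any strict saddle assumption. The latter holds for nondegenerate noise and step sizes of order $(\log t)^{-b}$, $1<b<2$, for every analytic cost and every smooth cost with finitely many critical values. For a class of costs with Lipschitz gradients that includes the analytic ones, we find exactly which nonincreasing step sizes guarantee convergence to the floor of a valley. We also show that $p$-summable step sizes cannot guarantee local minimality for any $p$. As an application, we obtain local minimizers of the regularized weighted low-rank approximation problem.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

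The model problem for this paper is the following.

\begin{problem}[Regularized Weighted Low-Rank Approximation]\label{prob}
Given a matrix $[a_{i,j}]\in\R^{n_1\times n_2}$, weights $w_{i,j}\geq0$ with sum $1$, a positive integer $k\leq\min\{n_1,n_2\}$ and $\lambda>0$, minimize
\[
\mathcal E(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2
\]
over the matrices $P=[p_{i,j}]$ of rank at most $k$.
\end{problem}

Xu, Yang and Wu \cite{XYW} lift this problem to a manifold and run a stochastic gradient descent there. Their main result, \cite[Theorem 2.6]{XYW}, applies to a general expected cost $F$ on a Riemannian manifold. It assumes a confinement, that is, a function whose large sublevel sets are respected by the negative gradient of \emph{every} sample. The step sizes are $c_t/\vf_t$, where $\sum c_t=\infty$, $\sum c_t^2<\infty$, and the ``semi-adaptive'' factor $\vf_t$ may depend on the past. The iterates $x_t$ then stay in a compact set and, almost surely, $F(x_t)$ converges and $\|\nabla F(x_t)\|\to0$. The later papers \cite{YXW,Wu} treat adaptive learning rates and varying batches. Their confinements are also imposed on every sample, and they also conclude stationarity. So the limit points may be saddles.

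The established way to say more is to exclude \emph{strict} saddles, where the Hessian has a negative eigenvalue. See \cite{Pemantle,BD,Benaim,MHKC} for Euclidean spaces, \cite{HKKM} for manifolds and \cite{MB} for recent deterministic results. These theorems do not apply to degenerate saddles, which can attract the iterates already in dimension one \cite{Karatapanis}. The closest result we know that allows degenerate saddles is due to Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM}. For a small \emph{constant} step size, they show that the long-run distribution concentrates near minimizing components of the critical set. This does not give convergence of a trajectory. Simulated annealing \cite{Hajek,GM} reaches global minimizers in probability, by using specially designed noise that keeps crossing barriers. We know of no earlier theorem giving almost sure convergence of the stochastic gradient descent to the local minimizers of an arbitrary analytic cost, even on $\R^m$.

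\textbf{Overview and main contributions.}
Our main result is Theorem \ref{thm-main} in Section \ref{sec-SGD}. Its Part (I) contains \cite[Theorem 2.6]{XYW} and requires a confinement only for $F$. Part (II) admits slowly decaying step sizes. Part (III), the main contribution, shows that for such step sizes and nondegenerate noise all limit points lie on the floor of one valley of $F$. In particular, they are local minimizers. If the sublevel sets are connected, they are global minimizers. No Hessian appears in the assumptions, and the noise need not be Gaussian or isotropic.

Part (III) rests on a separation of two time scales. With step size $c$, climbing a fixed height takes $\exp(\Theta(1/c))$ steps. We show that any obstacle that requires no climbing is passed in $\exp(O(1/\sqrt c))$ steps, provided the sublevel sets are not too intricate. Step sizes between $(\log t)^{-2}$ and $(\log t)^{-1}$ allow the second event and eventually forbid the first.

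In Section \ref{sec-WLRA}, we give an algorithm whose limit points are local minimizers of Problem \ref{prob} itself, and not only of its lift. In Section \ref{sec-sharp}, we show that both ends of the above range are exact. We also show that the square-summable step sizes of \cite{XYW} cannot give local minimality, however $\vf_t$ is adapted. Appendices \ref{app-2}, \ref{app-3} and \ref{app-4} contain the proofs.

Several ideas are borrowed. Stabilizing an iteration by a state-dependent step size and a Lyapunov function of the mean field is due, in $\R^m$, to Kamal \cite{Kamal}. Once the iterates are confined, Parts (I) and (II) follow the arguments of \cite{BT} and \cite{Benaim}. The use of Taylor polynomials on small cubes is Yomdin's method \cite{YC}. Lemma \ref{lem-steer} uses the barrier function of Hopf's maximum principle. The two main counterexamples are modeled on thermal ratchets \cite{Buttiker} and on the Lebesgue spine.

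\section{Stochastic Gradient Descents with Mean Confinements}\label{sec-SGD}

\subsection{Some Relevant Concepts}

Throughout, $M$ is a smooth $m$-dimensional Riemannian manifold. We fix a $C^2$ retraction, that is, a $C^2$ map $R:TM\to M$ with $R_x(\mathbf 0)=x$ and $dR_x(\mathbf 0)=\mathrm{id}$.

\begin{definition}\label{def-random}
Let $\Omega$ be a probability space. We call $f:M\times\Omega\to\R$ a \emph{random cost} with expectation $F=E f(\cdot,\omega)$ if
\begin{itemize}
\item the gradient $\nabla f(x,\omega)$ in $x$ exists, is measurable, and is bounded on $K\times\Omega$ for each compact $K\subset M$;
\item $\nabla F=E\nabla f(\cdot,\omega)$, and $\nabla F$ is locally Lipschitz.
\end{itemize}
It is \emph{nondegenerate} on a compact set $K$ if there is a $\lambda_0>0$ such that $E\langle\nabla f(x,\omega),\mathbf v\rangle^2\geq\lambda_0\|\mathbf v\|^2$ for all $x$ in a neighborhood of the set of critical points of $F$ in $K$ and all $\mathbf v\in T_xM$.
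\end{definition}

\begin{definition}\label{def-conf}
A \emph{mean confinement} consists of a $C^2$ function $\rho:M\to\R$ and numbers $\rho_0<\rho_1$ such that $K=\{\rho\leq\rho_1\}$ is compact and $\langle\nabla\rho,\nabla F\rangle\geq0$ on the shell $\{\rho_0\leq\rho\leq\rho_1\}$. It is \emph{strict} if this inner product is positive on the shell.
\end{definition}

A $C^2$ function $F$ with compact sublevel sets is its own mean confinement. The notion is strictly weaker than that of \cite{XYW}. For instance, $\sqrt{1+x^2}+\omega x$ with $\omega=\pm2$ has a mean confinement on $\R$, but no confinement valid for both samples.

\begin{definition}\label{def-floor}
For $x\in K$, let $\C(x)$ be the connected component of $x$ in $K\cap\{F\leq F(x)\}$. The \emph{drop} at $x$ is
\[
D(x)=F(x)-\min_{\C(x)}F .
\]
A \emph{floor} is a set $\C(x)$ with $D(x)=0$.
\end{definition}

So $D(x)$ measures how far the cost can be lowered without ever exceeding $F(x)$. It can be positive even at a local minimizer, if that point lies on a plateau with a way down. The next notion measures the intricacy of $F$.

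\begin{definition}\label{def-exponent}
Let $d\geq1$. We say that $F$ has \emph{path exponent} $d$ on $K$ if there is a $C_0\geq1$ such that, for every small $\delta>0$, there are $N,L\geq1$ with $NL\leq C_0\delta^{1-d}$ and the following properties.
\begin{enumerate}[(i)]
\item The set $K\cap\{\|\nabla F\|\leq\delta\}$ is a union of at most $N$ compact sets $S_i$. Any two points of one $S_i$ are joined in $M$ by a curve of length at most $L$ on which $\|\nabla F\|\leq C_0\delta$.
\item For every $\ell$, any two points of a connected subset of $K\cap\{F\leq\ell\}$ are joined in $M$ by a curve of length at most $L$ on which $F\leq\ell+C_0\delta^2$.
\end{enumerate}
\end{definition}

We call $F$ \emph{tame} on $K$ if $K$ is covered by finitely many closed coordinate cubes on each of which $F$ is definable in an o-minimal structure \cite{vdD}. Real analytic functions on analytic manifolds and semialgebraic functions on $\R^m$ are tame on every compact set.

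\begin{proposition}\label{prop-exponent}
If $F$ is tame on $K$, then it has path exponent $1$ and finitely many critical values on $K$. If $F$ is $C^r$ for an integer $r\geq2$, then it has path exponent $1+(4m-2)/r$ on $K$.
\end{proposition}

\subsection{A Convergence Theorem}

\begin{theorem}\label{thm-main}
Assume that:
\begin{enumerate}
\item $f$ is a random cost with expectation $F$, and $(\rho,\rho_0,\rho_1)$ is a mean confinement with $K=\{\rho\leq\rho_1\}$.
\item $\{\F_t\}$ is a filtration. Each sample $\omega_t$ has the law of $\omega$, is $\F_{t+1}$-measurable and is independent of $\F_t$.
\item $\{c_t\}$ is a sequence of positive numbers with $\sum c_t=\infty$. Each $\vf_t$ is $\F_t$-measurable, and $0<\Phi_{\min}\leq\vf_t\leq\Phi_{\max}$ for constants $\Phi_{\min},\Phi_{\max}$.
\item The point $x_0$ satisfies $\rho(x_0)<\rho_1$, and
\begin{equation}\label{eq-SGD}
x_{t+1}=R_{x_t}\big(-\gamma_t\nabla f(x_t,\omega_t)\big),\qquad \gamma_t=\big(\rho_1-\rho(x_t)\big)\frac{c_t}{\vf_t},
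\end{equation}
where $\vf_t$ is large enough that $\rho(x_{t+1})<\rho_1$ for every value of $\omega_t$.
\end{enumerate}
Then $\{x_t\}\subset K$, and the following statements hold.
\begin{enumerate}[(I)]
\item If $\sum c_t^2<\infty$, then almost surely $\sup_t\rho(x_t)<\rho_1$, $F(x_t)$ converges and $\|\nabla F(x_t)\|\to0$.
\item The same is true if $c_t\log t\to0$, the mean confinement is strict, and the set of critical values of $F$ on $K$ has empty interior.
\item In addition to the assumptions of (II), let $\{c_t\}$ be nonincreasing, let $f$ be nondegenerate on $K$, let $F$ have path exponent $d$ on $K$, and let
\begin{equation}\label{eq-slow}
\limsup_{t\to\infty}c_t^{d/2}\log t=\infty .
\end{equation}
Then $\liminf_{t\to\infty}D(x_t)=0$ almost surely. If $F$ has finitely many critical values on $K$, then almost surely all limit points of $\{x_t\}$ lie in a single floor, and each of them is a local minimizer of $F$ on $M$.
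\end{enumerate}
\end{theorem}

\begin{remark}\label{rk-safe}
The requirement on $\vf_t$ in (4) is easy to meet. Let $G_1>0$ bound $\|\nabla f\|$ on $K\times\Omega$. Choose $L_\rho>0$ with $|\rho(R_x\mathbf v)-\rho(x)|\leq L_\rho\|\mathbf v\|$ for $x\in K$ and $\|\mathbf v\|\leq G_1(\rho_1-\min_K\rho)$. If
\[
c_t/\vf_t\leq\theta_*:=\min\{1,(2L_\rho G_1)^{-1}\},
\]
then one step changes $\rho$ by at most $(\rho_1-\rho(x_t))/2$.
\end{remark}

\begin{remark}
The sequences of \cite[Theorem 2.6]{XYW} are covered by (I). The locally $R$-Lipschitz gradient assumed there is locally Lipschitz, because in a chart $dR_x(\mathbf v)=\mathrm{id}+O(\|\mathbf v\|)$. By \cite[Lemma A.2]{XYW}, those sequences stay in a set $\{\rho\leq\rho_*\}$ whatever the samples are. Take $\rho_1=\rho_*+1$ and multiply their factor $\vf_t$ by $\rho_1-\rho(x_t)$.
\end{remark}

\begin{corollary}\label{cor-main}
Assume (1)--(4), with a strict mean confinement, $f$ nondegenerate on $K$, and $c_t=(\log(t+2))^{-b}$ for some $b\in(1,2)$.
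\begin{itemize}
\item If $F$ is tame on $K$, or is $C^\infty$ with finitely many critical values on $K$, then almost surely every limit point of $\{x_t\}$ is a local minimizer of $F$.
\item If $F$ is tame on $K$ or $C^\infty$, and every set $K\cap\{F\leq\ell\}$ is connected, then $F(x_t)\to\min_KF$ almost surely.
\end{itemize}
\end{corollary}

The results of this section are proved in Appendix \ref{app-2}.

\section{A Stochastic Gradient Descent Algorithm for Problem \ref{prob}}\label{sec-WLRA}

We use the lift and the retraction of \cite[Section 3]{XYW}. Let $M=V_k(\R^{n_1})\times\R^k\times V_k(\R^{n_2})$, where $V_k(\R^n)$ is the Stiefel manifold, and view $M$ as a submanifold of $\R^n$ with $n=k(n_1+n_2+1)$. For $z=(U,\mathbf x,V)\in M$, put
\[
\pi(z)=U\diag(\mathbf x)V^T=[p_{i,j}],\qquad F=\mathcal E\circ\pi,\qquad\rho(z)=\|\mathbf x\|^2=\|\pi(z)\|_F^2 .
\]
Let $R$ be the $QR$ retraction on the Stiefel factors and addition on $\R^k$. Fix any $\sigma>0$ and define
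\[
f(z;i,j,\mathbf e)=(a_{i,j}-p_{i,j})^2+\lambda\|\mathbf x\|^2+\sigma\langle\mathbf e,z\rangle .
\]
Here $(i,j)$ has probability $w_{i,j}$, and $\mathbf e$ is independent of $(i,j)$ and uniform on the $2n$ signed coordinate vectors of $\R^n$. The last term has mean zero and makes the noise nondegenerate.

\begin{algorithm}\label{alg}\

\textbf{Input:} $z_0\in M$, numbers $\rho_1>\rho_0>\max\{\rho(z_0),\max_{i,j}a_{i,j}^2/(4\lambda)\}$, and $\vf\geq2/\theta_*$ with $\theta_*$ as in Remark \ref{rk-safe}.

\textbf{Output:} The matrices $P_t=\pi(z_t)$.
\begin{itemize}
\item \emph{for $t=0,1,2,\dots$ do}
\begin{enumerate}[1.]
\item Draw a new independent sample $\omega_t=(i_t,j_t,\mathbf e_t)$.
\item Set $\displaystyle z_{t+1}=R_{z_t}\Big(-\frac{\rho_1-\rho(z_t)}{\vf\,(\log(t+2))^{3/2}}\,\nabla f(z_t,\omega_t)\Big)$.
\end{enumerate}
\item \emph{end for}
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop-WLRA}
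The sequence $\{P_t\}$ is bounded. Almost surely, $\mathcal E(P_t)$ converges and every limit point of $\{P_t\}$ is a local minimizer of $\mathcal E$ among all matrices of rank at most $k$.
\end{proposition}

A parametrization need not send local minimizers to local minimizers \cite{LKB}. The proof in Appendix \ref{app-3} uses the stronger fact that the limit points lie in a floor.

\section{Sharpness of the Step Size Conditions}\label{sec-sharp}

\begin{theorem}\label{thm-sharp}
Let $\{c_t\}$ be nonincreasing with $\sum c_t=\infty$.
\begin{enumerate}[(a)]
\item Suppose that $c_t\log t\not\to0$. Take $f(x,\omega)=x^2/2+\omega x$ on $\R$, with $\omega$ uniform on $\{\pm1\}$, and $(\rho,\rho_0,\rho_1)=(x^2,1,2)$. For any $\{\vf_t\}$ as in Theorem \ref{thm-main}, almost surely $\nabla F(x_t)\not\to0$.
\item For each integer $r\geq2$, there is a nondegenerate random cost on $\R^2$ with a strict mean confinement and the following properties. Its expectation is $C^{r-1,1}$ and has path exponent $1$ and finitely many critical values. If $c_t(\log t)^r$ is bounded, then for some $x_0$ and $\{\vf_t\}$ as in Theorem \ref{thm-main}, $\inf_tD(x_t)\geq1$ with probability at least $1/2$.
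\end{enumerate}
\end{theorem}

Combining Theorem \ref{thm-main} with the case $r=2$ gives an exact criterion.

\begin{corollary}
Consider all nondegenerate random costs with a strict mean confinement, path exponent $1$ and finitely many critical values. Let $\{c_t\}$ be nonincreasing with $\sum c_t=\infty$. The limit points of \eqref{eq-SGD} almost surely lie in a floor, for all such costs and all admissible $x_0$ and $\{\vf_t\}$, if and only if
\[
\lim_{t\to\infty}c_t\log t=0\qquad\text{and}\qquad\limsup_{t\to\infty}c_t(\log t)^2=\infty .
\]
\end{corollary}

Theorem \ref{thm-sharp}(b) uses an unfavorable choice of $\vf_t$. For $p$-summable step sizes, no choice helps.

\begin{theorem}\label{thm-lp}
For every integer $p\geq2$, there are a coercive semialgebraic $C^2$ function $F$ on some $\R^m$, a nonempty open set $O\subset\R^m$ and an $\eta>0$ with the following properties. The origin is not a local minimizer of $F$. Let $f(x,\omega)=F(x)+\langle\omega,x\rangle$, with $\omega$ uniform on the unit ball. Let $x_0\in O$ and $x_{t+1}=x_t-\gamma_t\nabla f(x_t,\omega_t)$, where the $\gamma_t>0$ are $\F_t$-measurable, $\sum\gamma_t=\infty$ and $\sum\gamma_t^p\leq\eta$. Then $x_t\to0$ with probability at least $1/2$.
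\end{theorem}

We do not determine the fastest admissible decay for the smaller classes of analytic or $C^\infty$ costs. The two theorems of this section are proved in Appendix \ref{app-4}.

\appendix

\section{Proofs for Section \ref{sec-SGD}}\label{app-2}

We write $E_t$ for the conditional expectation given $\F_t$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

\subsection{Path Exponents}

\begin{proof}[Proof of Proposition \ref{prop-exponent}]
We use a standard fact. For a definable family of compact subsets of $[0,1]^m$, there is a $C$ such that each member has at most $C$ connected components, and any two points of a component are joined in it by a curve of length at most $C$. Indeed, the triviality and triangulation theorems \cite[Chapters 8 and 9]{vdD} bound the number of components and give a definable family of connecting paths. By cell decomposition, each coordinate of these paths has boundedly many intervals of monotonicity, which bounds their lengths.

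Let $F$ be tame. In each cube, apply the fact to the families $\{|\partial F|\leq s\}$ and $\{F\leq\ell\}$, where $\partial F$ is the vector of partial derivatives. The first family, with $s=C\delta$, gives (i) with $N$ and $L$ bounded. By the second, a connected subset of $K\cap\{F\leq\ell\}$ is covered by boundedly many compact components. Those meeting it have a connected intersection graph. Concatenating curves, at most one in each component, gives (ii) with $L$ bounded. Taking $s=0$ shows that $F$ has finitely many critical values, since $F$ is constant on a rectifiable curve of critical points.

Let $F$ be $C^r$. Cover $K$ by finitely many coordinate cubes and divide these into $O(\ve^{-m})$ cubes of side $\ve\asymp\delta^{2/r}$. On each small cube, a Taylor polynomial $P$ of degree less than $r$ satisfies $|F-P|\leq C\delta^2$ and $|\partial F-\partial P|\leq C\ve^{r-1}\leq C\delta$. Rescale the cube to unit size and treat the coefficients of $P$ as parameters. The argument above, applied to $\{|\partial P|\leq C\delta\}$ and $\{P\leq\ell+C\delta^2\}$, gives $N=O(\ve^{-m})$ and $L=O(\ve^{1-m})$. So $NL=O(\delta^{-(4m-2)/r})$.
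\end{proof}

\subsection{Confinement and Stationarity}

In both (I) and (II), we have $c_t\to0$. If $\psi$ has a locally Lipschitz gradient, Taylor's formula in a chart gives
\begin{equation}\label{eq-taylor}
\psi(x_{t+1})-\psi(x_t)=-\gamma_t\langle\nabla\psi(x_t),\nabla f(x_t,\omega_t)\rangle+O(\gamma_t^2).
\end{equation}

\begin{lemma}\label{lem-noise}
Let $\zeta_t$ be uniformly bounded and $\F_{t+1}$-measurable with $E_t\zeta_t=0$. Let $a_t\in[0,Cc_t]$ be $\F_t$-measurable. In case (I), $\sum a_t\zeta_t$ converges almost surely. In both cases, almost surely, for every $\ve>0$,
\[
\limsup_{s\to\infty}\ \sup_{t>s}\ \sum_{i=s}^{t-1}a_i(\zeta_i-\ve)\leq0 .
\]
\end{lemma}

\begin{proof}
In case (I), the partial sums form an $L^2$-bounded martingale, and both claims follow. In case (II), $\bar c_s=\sup_{i\geq s}c_i$ satisfies $\bar c_s\log s\to0$. By Hoeffding's lemma, $\exp\big(\kappa\ve\bar c_s^{-1}\sum_{i=s}^{t-1}a_i(\zeta_i-\ve)\big)$ is a supermartingale in $t$. So the supremum exceeds $\eta>0$ with probability at most $\exp(-\kappa\ve\eta/\bar c_s)$. This is summable in $s$, and we apply the Borel--Cantelli lemma for rational $\ve$ and $\eta$.
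\end{proof}

\begin{lemma}\label{lem-conf}
In both cases, $\sup_t\rho(x_t)<\rho_1$ almost surely, and hence $\sum\gamma_t=\infty$. In case (II), $\limsup\rho(x_t)\leq\rho_0$ almost surely.
\end{lemma}

\begin{proof}
Put $a_t=c_t/\vf_t$ and $V_t=-\log(\rho_1-\rho(x_t))$. By \eqref{eq-SGD} and \eqref{eq-taylor}, for large $t$,
\[
V_{t+1}-V_t=-a_t\langle\nabla\rho,\nabla F\rangle(x_t)+a_t\zeta_t+O(a_t^2),
\]
with $\zeta_t$ as in Lemma \ref{lem-noise}. In particular, these increments tend to $0$. Consider the stretches of time during which $\rho(x_t)\geq\rho_0$. In case (I), the increase of $V_t$ during such stretches is almost surely bounded, because $\sum a_t\zeta_t$ and $\sum a_t^2$ converge. So $V_t$ is bounded.

In case (II), there is an $\ve>0$ such that $V_{t+1}-V_t\leq a_t(\zeta_t-2\ve)$ at all late times in such a stretch. By Lemma \ref{lem-noise} and $\sum a_t=\infty$, every stretch is finite. By the same lemma, the increase of $V_t$ during a stretch starting at time $s$ is at most $o(1)$ as $s\to\infty$. Both claims follow.
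\end{proof}

\begin{proof}[Proof of Parts (I) and (II) of Theorem \ref{thm-main}]
By \eqref{eq-taylor}, with another sequence $\zeta_t$,
\begin{equation}\label{eq-F}
F(x_{t+1})-F(x_t)=\gamma_t\big(\zeta_t-\|\nabla F(x_t)\|^2+O(\gamma_t)\big).
\end{equation}
In case (I), the bounded sequence $F(x_t)$ is therefore the sum of a nonincreasing sequence and a convergent one, so it converges. In case (II), suppose that $\liminf F(x_t)<\limsup F(x_t)$. Strictly between these numbers lies a nontrivial closed interval free of critical values. The gradient is bounded away from zero on its preimage in $K$. The sequence $F(x_t)$ crosses this interval upward infinitely often, with increments tending to $0$. This contradicts \eqref{eq-F} and Lemma \ref{lem-noise}.

Now suppose that $\|\nabla F(x_s)\|\geq2\ve$ for arbitrarily large $s$. Since $\dist(x_{t+1},x_t)\leq C\gamma_t$, there is a $\theta>0$ such that $\|\nabla F(x_t)\|\geq\ve$ as long as $\sum_{i=s}^{t-1}\gamma_i\leq2\theta$. For large $s$, some $t$ makes this sum lie in $[\theta,2\theta]$. Then \eqref{eq-F} and Lemma \ref{lem-noise} give $F(x_t)-F(x_s)\leq-\theta\ve^2/2+o(1)$. This contradicts the convergence of $F(x_t)$.
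\end{proof}

\subsection{The Escape Estimate}

From now on, the assumptions of (III) hold. By strictness, the critical points of $F$ in $K$ form a compact subset of $\{\rho<\rho_0\}$. We use the following observation several times.
\begin{itemize}
\item[$(*)$] If $y_i\to y$ in $K$, then a subsequence of $\C(y_i)$ converges in the Hausdorff metric to a subset of $\C(y)$.
\end{itemize}
Indeed, a Hausdorff limit of these sets is connected, contains $y$ and lies in $K\cap\{F\leq F(y)\}$. In particular, $D$ is upper semicontinuous.

Put $\rho'=(\rho_0+\rho_1)/2$. Fix $\ell\in\R$ and $\eta>0$, and define the compact set
\[
\N=\{x\in K\mid\rho(x)\leq\rho',\ |F(x)-\ell|\leq\eta,\ D(x)\geq3\eta\}.
\]
We will show that the iterates cannot stay in $\N$. In the next three lemmas, $c>0$ is sufficiently small, $s$ is a stopping time, probabilities are conditional on $\F_s$, and all steps mentioned are assumed to satisfy $c/2<c_t\leq c$. Constants do not depend on $c$. Note that
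\begin{equation}\label{eq-gamma}
\kappa_0c\leq\gamma_t\leq Cc\qquad\text{whenever }\rho(x_t)\leq\rho'.
\end{equation}

\begin{lemma}\label{lem-descent}
There is an $A\geq1$ such that the following holds with $\delta=A\sqrt c$. With probability at least $1/2$, within $Cc^{-2}$ steps after time $s$, the sequence either visits $K\setminus\N$ or visits a point $x\in\N$ with $\|\nabla F(x)\|\leq\delta$ and $F(x)\leq F(x_s)+\delta^2$.
\end{lemma}

\begin{proof}
Let $T$ be the first $t\geq s$ with $x_t\notin\N$ or $\|\nabla F(x_t)\|\leq\delta$. Write $g_t=\|\nabla F(x_t)\|$ and $X_t=F(x_{t+1})-F(x_t)$. For $s\leq t<T$, we have $g_t^2>A^2c$. So for large $A$, \eqref{eq-taylor} and \eqref{eq-gamma} give
\[
E_tX_t\leq-\kappa_0cg_t^2+Cc^2\leq-\tfrac12\kappa_0cg_t^2,\qquad|X_t|\leq C_1cg_t,
\]
with $C_1$ independent of $A$. Since $F$ is bounded on $K$, the first inequality gives $E_s(T-s)\leq Cc^{-2}$. Hence $T-s\leq4Cc^{-2}$ with probability at least $3/4$. Since $g_t$ is bounded, a small $\beta>0$ independent of $A$ satisfies
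\[
E_te^{\beta X_t/c}\leq1-\tfrac12\beta\kappa_0g_t^2+\beta^2C_1^2g_t^2\leq1 .
\]
By the maximal inequality, $F(x_t)$ exceeds $F(x_s)+\delta^2$ at some time in $[s,T]$ with probability at most $e^{-\beta A^2}$. For large $A$, this is at most $1/4$.
\end{proof}

We fix this $A$ and keep the notation $\delta=A\sqrt c$.

\begin{lemma}\label{lem-steer}
For each $B\geq1$, there are $p_B>0$ and $C_B$ with the following property. Let $y\in K$ satisfy $\|\nabla F(y)\|\leq2B\delta$ and $\dist(x_s,y)\leq2\delta$. With probability at least $p_B$, the sequence comes within $\delta$ of $y$ in at most $C_B/c$ steps.
\end{lemma}

\begin{proof}
For small $c$, the ball of radius $4\delta$ about $y$ lies in $\{\rho<\rho_0\}$ and in the neighborhood from Definition \ref{def-random}. Put $Z_t=\dist(x_t,y)^2/\delta^2$, and let $T$ be the first $t\geq s$ with $Z_t\notin(1,9)$. Near $y$, the function $q=\dist(\cdot,y)^2$ has uniformly bounded second derivatives and $\|\nabla q\|=2\sqrt q$. By \eqref{eq-taylor}, for $s\leq t<T$,
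\[
X_t:=Z_{t+1}-Z_t=-\gamma_t\delta^{-2}\langle\nabla q(x_t),\nabla f(x_t,\omega_t)\rangle+O(c).
\]
Here $2\delta\leq\|\nabla q(x_t)\|\leq6\delta$ and $\|\nabla F(x_t)\|\leq(2B+C)\delta$. So \eqref{eq-gamma} and nondegeneracy give
\[
|X_t|\leq C\sqrt c,\qquad E_tX_t\leq CBc,\qquad E_tX_t^2\geq\kappa c .
\]
We have $e^{-z}\geq1-z+z^2/4$ for $|z|\leq1$. Hence, for a large $\alpha$ depending on $B$ and all small $c$,
\[
E_te^{-\alpha X_t}\geq1-\alpha CBc+\alpha^2\kappa c/4\geq1+c .
\]
Thus $Y_t=e^{-\alpha Z_t}\in(0,1]$ satisfies $E_tY_{t+1}\geq Y_t+ce^{-9\alpha}$ before time $T$. It follows that $E_s(T-s)\leq e^{9\alpha}/c$. Optional stopping at $\min\{T,s+n\}$ and Markov's inequality now give
\[
e^{-4\alpha}\leq Y_s\leq\Pr(T\leq s+n,\ Z_T\leq1)+e^{-9\alpha}+\frac{e^{9\alpha}}{cn}.
\]
Take $p_B=(e^{-4\alpha}-e^{-9\alpha})/2$ and $n=\lceil e^{9\alpha}/(cp_B)\rceil$.
\end{proof}

\begin{lemma}\label{lem-escape}
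There is a $C_*$ such that, with probability at least $\exp(-C_*c^{-d/2})$, the sequence visits $K\setminus\N$ within $C_*c^{-2-d/2}$ steps after time $s$.
\end{lemma}

\begin{proof}
Let $C_0$, $N$, $L$ and $S_i$ be given by Definition \ref{def-exponent} for our $\delta$. Let $L_F\geq1$ be a Lipschitz constant of $\nabla F$ near $K$. Fix $B>C_0$ so large that
\begin{equation}\label{eq-B}
C_0-\frac{B^2}{2L_F}+2B+L_F\leq-2 .
\end{equation}

\emph{Following a curve.} Consider a curve of length at most $3L$ that starts in $K$ and on which $\|\nabla F\|\leq2B\delta$. It stays in $K$, because $\|\nabla F\|$ is bounded away from zero on the shell. Mark $O(L/\delta)$ points on it, including its ends, with consecutive distances at most $\delta$. Apply Lemma \ref{lem-steer} to these points in turn. If the sequence is within $\delta$ of the start, then it comes within $\delta$ of the end in $O(L/(\delta c))$ steps, with probability at least $\exp(-CL/\delta)$.

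\emph{One stage.} For each $i$ with $S_i\cap\N\neq\emptyset$, let $z_i$ minimize $F$ on $S_i\cap\N$, and put $\ell_i=F(z_i)$. We claim that from $S_i\cap\N$ the sequence visits $K\setminus\N$, or some $S_j\cap\N$ with $\ell_j<\ell_i$, in $O(L/(\delta c^2))$ steps and with probability at least $\exp(-CL/\delta)$.

Since $z_i\in\N$, there is a $y\in\C(z_i)$ with $F(y)\leq\ell-2\eta$. By (ii), a curve $\Gamma$ of length at most $L$ joins $z_i$ to $y$ within $\{F\leq\ell_i+C_0\delta^2\}$. If $\|\nabla F\|<B\delta$ on all of $\Gamma$, let $\Gamma'=\Gamma$. Every point within $\delta$ of its end then has $F<\ell-\eta$ and lies outside $\N$.

Otherwise, let $w$ be the first point of $\Gamma$ with $\|\nabla F(w)\|=B\delta$. Let $\Gamma'$ follow $\Gamma$ up to $w$, and then follow the geodesic in the direction $-\nabla F(w)$ for length $B\delta/L_F$. On $\Gamma'$ we have $\|\nabla F\|\leq2B\delta$, and at its end we have $F\leq F(w)-B^2\delta^2/(2L_F)$. By \eqref{eq-B}, every point within $\delta$ of its end has $F\leq\ell_i-2\delta^2$.

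Fix a finite $\delta$-net in $S_i\cap\N$. By (i), join each point of the net to $z_i$, and append $\Gamma'$. This gives finitely many deterministic curves of the kind considered above. Follow one that starts within $\delta$ of the current iterate. In the first case, the sequence has then left $\N$. In the second case, apply Lemma \ref{lem-descent}. With probability at least $1/2$, the sequence leaves $\N$ or reaches a point $x$ of some $S_j\cap\N$ with $\ell_j\leq F(x)\leq\ell_i-\delta^2$. This proves the claim.

\emph{Conclusion.} A first application of Lemma \ref{lem-descent} takes the sequence out of $\N$ or into some $S_i\cap\N$. The numbers $\ell_i$ decrease strictly from stage to stage, so at most $N$ stages are needed. Finally, $NL/\delta\leq C_0\delta^{-d}\leq C_0c^{-d/2}$. Multiplying the conditional probabilities and adding the numbers of steps gives the lemma.
\end{proof}

\begin{lemma}\label{lem-drop}
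$\liminf_{t\to\infty}D(x_t)=0$ almost surely.
\end{lemma}

\begin{proof}
By monotonicity, $I_j=\{t\mid2^{-j-1}<c_t\leq2^{-j}\}$ is an interval of integers. We have
\[
|I_j|>\exp\big((C_*+1)2^{jd/2}\big)
\]
for infinitely many $j$. Otherwise $\log t\leq C2^{jd/2}$ for all large $j$ and $t\in I_j$, which contradicts \eqref{eq-slow}. For such a $j$, put $c=2^{-j}$ and divide $I_j$ into $n_j$ consecutive windows of $\lceil C_*c^{-2-d/2}\rceil$ steps and a shorter remainder. By Lemma \ref{lem-escape}, the sequence stays in $\N$ through all these windows with probability at most
\[
\big(1-\exp(-C_*c^{-d/2})\big)^{n_j}.
\]
This tends to $0$ along these $j$. So, almost surely, the sequence leaves $\N$ infinitely often. This holds simultaneously for all rational $\ell$ and $\eta$.

On the other hand, $F(x_t)$ converges and $\limsup\rho(x_t)<\rho'$ almost surely. If $\liminf D(x_t)>0$, then the sequence eventually stays in $\N$ for some rational $\ell$ and $\eta$. So this event has probability $0$.
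\end{proof}

\subsection{Floors}

\begin{lemma}\label{lem-floor}
Each $\C(x)$ contains a floor on which $F=F(x)-D(x)$. If $F$ has finitely many critical values on $K$, then there are finitely many floors, and they consist of local minimizers of $F$ on $M$.
\end{lemma}

\begin{proof}
If $y$ minimizes $F$ on $\C(x)$, then $\C(y)\subset\C(x)$ is such a floor. By strictness, the negative gradient flow maps $K$ into itself. So $D>0$ at noncritical points, and floors consist of critical points. In particular, they lie in a compact subset of the interior of $K$ and on finitely many levels.

Suppose that infinitely many floors lie on a level $\ell$. Choose $\ell'>\ell$ with no critical value in $(\ell,\ell']$. By compactness, two distinct floors on level $\ell$ are joined by a short path in $K\cap\{F\leq\ell'\}$. The flow fixes the ends of this path and, for every $\ve>0$, moves it into $K\cap\{F\leq\ell+\ve\}$. A Hausdorff limit of these images is a connected subset of $K\cap\{F\leq\ell\}$ that meets both floors. This is impossible, since they are distinct components.

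Finally, let $y$ lie in a floor, and suppose that $y_i\to y$ with $F(y_i)<F(y)$. Along a subsequence, all $\C(y_i)$ contain one and the same floor, on which $F<F(y)$. By $(*)$, this floor lies in $\C(y)$, which contradicts $D(y)=0$.
\end{proof}

\begin{proof}[Proof of Part (III) of Theorem \ref{thm-main}]
The first assertion is Lemma \ref{lem-drop}. For the second, let $F_\infty=\lim F(x_t)$. By Lemmas \ref{lem-drop} and \ref{lem-floor}, there is a subsequence along which $D(x_t)\to0$, $x_t$ tends to a point $y$, and $\C(x_t)$ contains a fixed floor $S$ on the level $F(x_t)-D(x_t)$. This level must be $F_\infty=F(y)$. By $(*)$, $S\subset\C(y)$. Both sets are components of $K\cap\{F\leq F_\infty\}$, so they coincide. The set of limit points of $\{x_t\}$ is connected, because $K$ is compact and $\dist(x_{t+1},x_t)\to0$. It contains $y$ and lies in $K\cap\{F=F_\infty\}$. So it lies in $S$, which consists of local minimizers by Lemma \ref{lem-floor}.
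\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-main}]
By Proposition \ref{prop-exponent}, $F$ has a path exponent $d<2/b$, so \eqref{eq-slow} holds. The set of critical values has empty interior, by the same proposition or by Sard's theorem. Now apply (III). If the sublevel sets are connected, then $D=F-\min_KF$.
\end{proof}

\section{Proof for Section \ref{sec-WLRA}}\label{app-3}

\begin{proof}[Proof of Proposition \ref{prop-WLRA}]
The function $F$ is analytic, and
\[
\langle\nabla\rho,\nabla F\rangle=4\sum_{i,j}w_{i,j}(p_{i,j}-a_{i,j})p_{i,j}+4\lambda\rho\geq4\lambda\rho-\max_{i,j}a_{i,j}^2 .
\]
So $\rho$ is a strict mean confinement. Since $\mathbf e$ is centered and independent of $(i,j)$, we have $E\langle\nabla f,\mathbf v\rangle^2\geq\sigma^2\|\mathbf v\|^2/n$ for all tangent vectors $\mathbf v$. By Remark \ref{rk-safe}, Proposition \ref{prop-exponent} and Theorem \ref{thm-main}, $\{z_t\}\subset K$ and, almost surely, $F(z_t)$ converges and the limit points of $\{z_t\}$ lie in a floor $S$. Any limit point of $\{P_t\}$ is then $P=\pi(z)$ with $z\in S$.

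Consider the finite group generated by the simultaneous permutations of the triples $(\mathbf u_l,x_l,\mathbf v_l)$, where $\mathbf u_l,\mathbf v_l$ are the columns of $U,V$, and by the sign changes of two members of one triple. It acts on $M$ and preserves $\pi$. It permutes the connected components of $\pi^{-1}(P)$ transitively. Indeed, we can first make $\mathbf x$ the ordered list of singular values of $P$. The remaining choices of $(U,V)$ form a product of orthogonal groups, one for each distinct positive singular value, and two Stiefel manifolds for the columns with $x_l=0$. Each factor is connected or has two components, which a sign change exchanges.

Both $F$ and $\rho$ are constant on $\pi^{-1}(P)$, so $S$ contains the component of $z$ in this fiber. By Lemma \ref{lem-floor} and the symmetry, every point of $\pi^{-1}(P)$ is a local minimizer of $F$. Suppose that matrices $Q_i\to P$ of rank at most $k$ satisfy $\mathcal E(Q_i)<\mathcal E(P)$. Their singular value decompositions give a bounded sequence in $M$. Any limit point of it lies in $\pi^{-1}(P)$ and is not a local minimizer of $F$. This is a contradiction.
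\end{proof}

\section{Proofs for Section \ref{sec-sharp}}\label{app-4}

In this appendix, $R_x(\mathbf v)=x+\mathbf v$ and $\Delta$ is the Laplacian.

\begin{proof}[Proof of Theorem \ref{thm-sharp}(a)]
There are infinitely many $t$ with $c_t\log t\geq\kappa$. For such a $t$, divide $[t/2,t]$ into windows of $n=\lfloor\log t\rfloor$ steps. Since $2^{-n}t/n\to\infty$, with probability tending to $1$ all samples in some window equal $-1$. So almost surely this happens for infinitely many such $t$. If $|x_i|\leq1/2$ throughout such a window, then $x_i$ increases during it by at least $nc_t/(2\Phi_{\max})$. This is bounded away from zero. Hence $\nabla F(x_i)=x_i$ does not tend to $0$.
\end{proof}

For part (b), we build a valley whose bottom is flat and whose walls are corrugated at every scale. Alternating between two step sizes then pushes the iterates away from the exit.

\begin{lemma}\label{lem-ratchet}
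There are a $C^{r-1,1}$ function $F_0(u,y)$, a smooth function $Z(u,y)$ and a Borel function $g(u,y)$ taking two positive values such that:
\begin{enumerate}
\item $F_0(4u,4y)=4^rF_0(u,y)$, $F_0(0,y)=0$, $u\,\partial_uF_0\geq|u|^r$ and $|\nabla F_0|\leq C|u|^{r-1}$;
\item $Z=y+2|u|+O(1)$, and the derivatives of $Z$ of orders $1$, $2$ and $3$ are bounded;
\item $-\langle\nabla F_0,\nabla Z\rangle+\frac g2\Delta Z\leq-\kappa(1+|u|^{r-1})$ on $\R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be a smooth even function, compactly supported in $\{1<|u|<2\}$ and positive on $[5/4,7/4]$. Put $\psi(u,y)=\beta(u)\sin(y+4\pi|u|)$, and scale $\beta$ so that $|\nabla\psi|\leq1$. For every $y$, there is a $u\in(1,2)$ with $\partial_y\psi(u,y)>0$. By a partition of unity, there is therefore a smooth $j(u,y)\geq0$, even in $u$ and $2\pi$-periodic in $y$, with
\[
\mathrm{supp}\,j\subset\{\partial_y\psi>0\},\qquad\int_0^2j(u,y)\,du=5\quad\text{for all }y .
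\]
For $|u|\leq2$, define $J$ by $\partial_u^2J=j-2$ and $J=\partial_uJ=0$ at $u=0$. Then $J$ is even in $u$, and $\partial_uJ=5-2u>0$ near $u=2$. Now replace $y$ by $y/T$ in $\psi$, $j$ and $J$, with $T\geq1$ so large that $|\partial_yJ|\leq1/2$ and $|\partial_y^2J|\leq1$. Define
\[
F_0(u,y)=|u|^r+\sum_{k\in\mathbb Z}4^{rk}\psi(4^{-k}u,4^{-k}y).
\]
The terms of the sum have disjoint supports, in the strips $4^k<|u|<2\cdot4^k$. The gradient of the sum has norm at most $|u|^{r-1}$, and its derivatives of order $l$ are $O(|u|^{r-l})$. So $F_0$ is $C^{r-1,1}$ and (1) holds.

Put $Z=y+\mu J$ with $\mu\in(0,1)$, so that $1/2\leq\partial_yZ\leq3/2$. On $\mathrm{supp}\,j$, which is compact modulo the period, $\partial_yF_0$ has a positive lower bound. Fix $\mu$ so small that $\langle\nabla F_0,\nabla Z\rangle\geq\kappa$ there. Extend $J$ evenly to all $u$, letting $\partial_uJ$ continue for $u\geq2$ as a smooth positive function of $u$ alone that equals $2/\mu$ for $u\geq3$. This keeps the bounds on the $y$-derivatives and gives (2).

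For $2\leq|u|\leq4$, we have $\partial_yF_0=0$ and $\partial_uF_0\,\partial_uZ\geq\kappa$. For $|u|\geq4$, we have $\langle\nabla F_0,\nabla Z\rangle\geq2|u|^{r-1}-\frac32|u|^{r-1}$. So $\langle\nabla F_0,\nabla Z\rangle\geq\kappa(1+|u|^{r-1})$ on $\mathrm{supp}\,j\cup\{|u|\geq2\}$. On this set, a small constant value of $g$ gives (3). On its complement, $\nabla F_0$ is bounded and $\Delta Z=\mu(-2+\partial_y^2J)\leq-\mu$. There, a large constant value of $g$ gives (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}(b)]
\emph{The cost.} Let $h$ be a piecewise polynomial $C^r$ function that is nonincreasing on $(-\infty,11]$ and nondecreasing on $[11,\infty)$. Require $h=0$ on $[0,10]$, $h(11)=-1$, and $yh'(y)\geq|y|^{r+1}$ for large $|y|$. For $x=(u,y)$, put
\[
F(x)=F_0(u,y)+h(y),\qquad f(x,\omega)=F(x)+\langle\omega,x\rangle,
\]
with $\omega$ uniform on $\{\pm1\}^2$. This cost is nondegenerate. By (1) and Young's inequality, $\langle x,\nabla f(x,\omega)\rangle\to\infty$ as $|x|\to\infty$. Hence, if $x_0=0$ and all step sizes are small enough, the iterates stay in a fixed disc $\{|x|^2\leq\rho_0\}$. Choose $\rho_0>121$ so large that $(|x|^2,\rho_0,\rho_0+1)$ is also a strict mean confinement.

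Moving straight toward the axis $u=0$ decreases $F$, and the sublevel sets of $h$ are intervals. So any two points of $K\cap\{F\leq\ell\}$ are joined in that set by three segments. This gives (ii) of Definition \ref{def-exponent} and shows that $D=F+1$. If $|\nabla F|\leq\delta$, then $|u|^{r-1}\leq\delta$ and $|h'(y)|\leq C\delta$. These inequalities define boundedly many rectangles, on which $|\nabla F|=O(\delta)$. So $F$ has path exponent $1$. Its critical values are those of $h$, and they are finite in number.

\emph{The step sizes.} For a small $\eta>0$, let $\ve_t$ be the largest integer power of $4$ with $\ve_t^r\leq\eta c_t$. This sequence is nonincreasing, and $\ve_t\leq C\eta^{1/r}/\log(t+2)$. Put $\gamma_t=g(x_t/\ve_t)\ve_t^r$. The factor $\vf_t$ determined by \eqref{eq-SGD} satisfies assumptions (3) and (4) of Theorem \ref{thm-main}.

Fix $t$ with $0\leq y_t\leq10$, and write $\ve=\ve_t$, $\nu=\ve^{r-1}$ and $\xi=x_t/\ve$. By the scaling in Lemma \ref{lem-ratchet},
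\[
x_{t+1}/\ve=\xi-g\nu\big(\omega_t+\nu\nabla F_0(\xi)\big),
\]
where $\nu\nabla F_0(\xi)=\nabla F(x_t)$ is bounded. Let $X_t=\ve Z(x_{t+1}/\ve)-\ve Z(\xi)$. Taylor's formula gives $|X_t|\leq C\ve^r$ and
\[
E_tX_t=\ve g\nu^2\Big(-\langle\nabla F_0,\nabla Z\rangle+\frac g2\Delta Z\Big)(\xi)+O\big(\ve\nu^3(1+|\nabla F_0(\xi)|)\big)\leq-\kappa\ve^{2r-1},
\]
provided $\eta$ is small. If instead $|u_t|\geq\ve_t$, then $u_{t+1}$ has the sign of $u_t$. Since $u\,\partial_uF\geq|u|^r$, the same two bounds hold for $X_t'=|u_{t+1}|-|u_t|$.

\emph{Trapping.} Fix a time $s$. Since $\ve_t\leq\ve_s$ for $t\geq s$, Hoeffding's lemma shows that $\exp\big(\kappa\ve_s^{-1}\sum_{i=s}^{t-1}X_i\big)$ is a supermartingale until $y_t$ leaves $[0,10]$. The same holds for $X_i'$ until $|u_t|<\ve_t$. So the probability that one of these stopped sums reaches $1$, for some $s$, is at most
\[
2\sum_{s\geq0}e^{-\kappa/\ve_s}\leq2\sum_{s\geq0}(s+2)^{-\kappa/(C\eta^{1/r})}\leq\frac12
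\]
for small $\eta$. Consider the complementary event. Each stretch with $|u_t|\geq\ve_t$ starts with $|u_t|=O(\ve_0)$, so $|u_t|\leq2$ for all $t$. We also have
\[
\ve_tZ(x_t/\ve_t)=y_t+2|u_t|+O(\ve_t).
\]
The changes of $\ve_t$ alter this quantity by $O(\ve_0)$ in total, since its distinct values are powers of $4$. Each stretch with $y_t\in[0,10]$ entered from the left, or at time $0$, starts with this quantity at most $4+O(\ve_0)$. So $y_t\leq5+O(\ve_0)<10$ during the stretch and at the step that ends it. Thus $y_t<10$ for all $t$. Then $F(x_t)\geq0$ and $D(x_t)\geq1$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lp}]
Let $\beta=6p$ and $m=\beta+4$, and write $x=(z,y)\in\R\times\R^{m-1}$. Put $F(0)=0$ and
\[
F(x)=|x|^6\Big(1-2\Big(1-\frac{|y|^2}{|x|^4}\Big)_+^3\Big)+\Big(|x|^2-\frac14\Big)_+^4 .
\]
This function is semialgebraic and coercive. Its derivatives of orders $0$, $1$ and $2$ are $O(|x|^2)$ near the origin, so it is $C^2$. Since $F(z,0)=-z^6$ for small $z$, the origin is not a local minimizer.

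Let $W(x)=(|x|^2/|y|)^\beta$. This function is homogeneous of degree $\beta$, and $W\geq|x|^\beta$. On the open set $\{y\neq0,\ W<2^{-\beta}\}$, we have $|x|<1/2$ and $F=|x|^6$. A direct computation for $y\neq0$ gives
\[
\Delta W=\beta W\Big(\frac{2(m-2)}{|x|^2}-\frac1{|y|^2}\Big)\leq C|x|^{\beta-2}.
\]
The inequality holds because the bracket is positive only where $|y|$ is comparable to $|x|$. Locally, the derivatives of $W$ up to order $2$ are $O(|y|^{-\beta-2})$, and $\beta+2<m-1$. So the inequality holds on $\R^m$ in the sense of distributions, and $W-C|x|^\beta$ is superharmonic for large $C$. By the mean value inequality and Taylor's formula, both $\Psi=W$ and $\Psi=|x|^\beta$ satisfy
\[
E\,\Psi(x-\gamma\omega)\leq\Psi(x)+C\gamma^2(|x|+\gamma)^{\beta-2}\qquad(y\neq0).
\]

Take $\eta\leq1$, so that $\gamma_t\leq1$. Let $T$ be the first $t$ with $W(x_t)\geq2^{-\beta}$. For $t<T$, we have $x_{t+1}=(1-6\gamma_t|x_t|^4)x_t-\gamma_t\omega_t$. Hence, for both choices of $\Psi$,
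\begin{align*}
E_t\Psi(x_{t+1})&\leq\Psi(x_t)-6\gamma_t|x_t|^{\beta+4}+C\gamma_t^2(|x_t|+\gamma_t)^{\beta-2}\\
&\leq\Psi(x_t)-3\gamma_t|x_t|^{\beta+4}+C_2\gamma_t^p .
\end{align*}
For the second inequality, the error term is at most $3\gamma_t|x_t|^{\beta+4}$ if $|x_t|^6$ exceeds a large multiple of $\gamma_t$. Otherwise it is $O(\gamma_t^{2+(\beta-2)/6})=O(\gamma_t^p)$.

Therefore the process
\[
\Psi(x_t)+3\sum_{i<t}\gamma_i|x_i|^{\beta+4}+C_2\Big(\eta-\sum_{i<t}\gamma_i^p\Big),
\]
stopped at $T$, is a nonnegative supermartingale. With $\Psi=W$, the maximal inequality gives $\Pr(T<\infty)\leq2^\beta(W(x_0)+C_2\eta)$. This is at most $1/2$ if $O=\{y\neq0,\ W<2^{-\beta-2}\}$ and $C_2\eta\leq2^{-\beta-2}$. With $\Psi=|x|^\beta$, supermartingale convergence shows that, almost surely on $\{T=\infty\}$, $|x_t|$ converges and $\sum\gamma_t|x_t|^{\beta+4}<\infty$. Since $\sum\gamma_t=\infty$, the limit is $0$.
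\end{proof}

\end{document}
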